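# Finitely many junction points for analytic Neumann control problems with quasilinear elliptic equations in polygons

Claude

*Autonomous unpublished manuscript*

**Abstract:** The active set of box-constrained Neumann controls is studied for the equation $-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=0$ in a plane polygon. We assume that the data are real analytic near the boundary, that the boundary integrand of the cost is uniformly convex in the control, and that on each side the two bounds are strictly ordered or equal. We prove that every stationary control then has finitely many junction points between active and inactive arcs and is piecewise analytic. The angles are arbitrary, and no transversality or second-order sufficient condition is needed. For such data, this proves the structural hypothesis commonly imposed in higher-order finite element error estimates. Neither analyticity nor uniform convexity can be dropped. In particular, for a linear tracking problem on a square, with control on one side and no control cost, the optimal control switches infinitely often for an open set of targets that contains linear functions.

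**Keywords:** optimal control, Neumann boundary control, quasilinear elliptic equation, active set, unique continuation, corner singularities, chattering.

## 1. Introduction

Let $\Omega\subset\mathbb R^2$ be a polygon with boundary $\Gamma$, outward normal $\vec n$ and arc length measure $\sigma$. We consider the state equation

$$
\begin{cases}-\operatorname{div}[a(x,y)\nabla y]+f(x,y)=0&\text{in }\Omega,\\ a(x,y)\nabla y\cdot\vec n=u&\text{on }\Gamma,\end{cases}\tag{1.1}
$$

and the control problem

$$
(\mathcal P)\qquad \min\ \int_\Omega L(x,y_u)\,dx+\int_\Gamma l(x,y_u,u)\,d\sigma,\qquad u_a\le u\le u_b\ \text{ a.e. on }\Gamma .
$$

Casas and Dhamo (2011) derived first- and second-order optimality conditions for $(\mathcal P)$, as a basis for the numerical analysis in Casas and Dhamo (2012). For $l$ uniformly convex in $u$, they obtained a projection formula for optimal controls and, in convex polygons, Lipschitz continuity. These results leave open how often an optimal control enters and leaves its bounds. We call the places where it does so *junction points*.

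The question matters for discretization. The standard error estimates of order $h^{3/2}$, and the superconvergence estimates for postprocessed controls, assume that there are finitely many junction points, or that the mesh edges containing them have total length $O(h)$. See Casas and Mateos (2008), Mateos and Rösch (2011), Apel, Pfefferer and Rösch (2012), and Krumbiegel and Pfefferer (2015). The distributed analogue appears in Meyer and Rösch (2004). This is a hypothesis on the unknown solution, and we know of no general condition on the data that has been shown to imply it.

We prove that it holds for every stationary control if the data are analytic near $\Gamma$, $l$ is uniformly convex in $u$, and the bounds are strictly ordered or equal on each side (Theorem 2.1). We also show that without uniform convexity, infinitely many switches can occur for polynomial data and persist under perturbation of the target (Theorem 6.1).

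Theorem 2.1 does not follow from analytic regularity theory. The control generally has a kink at a junction point, and this singularity passes to the state and the adjoint state. Thus the function whose zeros are to be counted need not be analytic at those zeros. At a corner it need not be analytic even if no constraint is active.

Our approach is to continue the optimality system to complex values of the logarithm of the radius, leaving out the nonsmooth part of the boundary condition. The resulting extension of the switching function is not holomorphic. However, its $\bar\partial$-derivative is bounded by the switching function on the real axis, and this suffices for unique continuation.

For ordinary differential equations, finiteness of switching under analyticity assumptions was studied by Brunovský (1980) and Sussmann (1982). An elliptic predecessor is the work of Lewy (1968, 1972) on the coincidence set for harmonic functions with a thin obstacle in the plane. For the Laplace equation with quadratic tracking, the adjoint state solves an inhomogeneous version of the biharmonic problem of Danielli and Haj Ali (2022), who use monotonicity formulas; see also Felli and Ferrero (2020). For general data in $(\mathcal P)$, we have no such closed equation for the switching function.

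Several of our tools are classical. Continuing solutions of elliptic equations by solving hyperbolic ones is an idea of Lewy (1929). Extensions with small $\bar\partial$-derivative are surveyed by Dyn'kin (1993). The corner expansions are of the kind found by Lehman (1959) and Kondrat'ev (1967). The Phragmén–Lindelöf argument in quadratic domains comes from Il'yashenko (1991) and was applied to harmonic functions at corners by Kaiser (2009). The new step is the estimate (4.1), combined with Lemma 4.2.

The paper is organized as follows. Section 2 contains the assumptions and the main theorem, which is proved in Sections 3 and 4. Its consequences are drawn in Section 5, and the counterexamples are given in Section 6. A linear result is deferred to the Appendix.

## 2. The control problem and the main result

Subscripts $y$ and $u$ on the data denote partial derivatives, and $C$ is a generic constant.

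**Assumption 2.1** *$\Omega\subset\mathbb R^2$ is a bounded polygonal Lipschitz domain. Its boundary is divided into finitely many closed segments, called sides, whose end points are called vertices. The interior angles lie in $(0,2\pi)$, and the angle $\pi$ is allowed.*

**Assumption 2.2** *The functions $a,f,L:\Omega\times\mathbb R\to\mathbb R$ are measurable in $x$ and of class $C^1$ in $y$, and $a\ge\alpha_a>0$. For $y$ in bounded sets, $a$ and $a_y$ are bounded, and $f,f_y,L,L_y$ are dominated by a function in $L^2(\Omega)$. There is an open neighborhood $\mathcal O\subset\mathbb R^2$ of $\Gamma$ such that $a,f,L$ agree on $(\mathcal O\cap\Omega)\times\mathbb R$ with real analytic functions on $\mathcal O\times\mathbb R$.*

**Assumption 2.3** *Each side $\gamma$ lies in an open segment $\gamma'$ such that $u_a,u_b$ extend analytically from $\gamma$ to $\gamma'$, and $l$ extends analytically to $\gamma'\times\mathbb R^2$. Either $u_a\equiv u_b$ on $\gamma$, or*

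$$
u_a<u_b\ \text{ on }\gamma\qquad\text{and}\qquad l_{uu}\ge\alpha_l>0\ \text{ on }\gamma\times\mathbb R^2.\tag{2.1}
$$

*In the second case $\gamma$ is called controlled. Values at vertices are taken separately on each side.*

A feasible control $\bar u$ is *stationary* if there are $\bar y,\bar\varphi\in W^{1,p}(\Omega)$, for some $2<p<\infty$, such that $\bar y$ solves (1.1) with $u=\bar u$ and

$$
\begin{cases}-\operatorname{div}[a\nabla\bar\varphi]+a_y\nabla\bar y\cdot\nabla\bar\varphi+f_y\bar\varphi=L_y&\text{in }\Omega,\\ a\nabla\bar\varphi\cdot\vec n=l_y&\text{on }\Gamma,\end{cases}\tag{2.2}
$$

$$
\int_\Gamma(l_u+\bar\varphi)(u-\bar u)\,d\sigma\ge0\quad\text{for all feasible }u.\tag{2.3}
$$

The equations are understood weakly, and the data are evaluated along $(\bar y,\bar u)$. Under the hypotheses of Casas and Dhamo (2011, Theorem 4.3), every local solution of $(\mathcal P)$ is stationary. Only stationarity is used below.

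On a controlled side, let $S(x,y,\varphi)$ be the unique root $s$ of $l_u(x,y,s)+\varphi=0$. It is analytic by the implicit function theorem. As in Casas and Dhamo (2011, Theorem 4.4), (2.1) and (2.3) give

$$
\bar u=\operatorname{Proj}_{[u_a,u_b]}\bar s,\qquad \bar s(x)=S(x,\bar y(x),\bar\varphi(x)).\tag{2.4}
$$

We call $\bar s-u_a$ and $\bar s-u_b$ the *switching functions* of the side. A point is *active* if $\bar u$ equals one of the bounds there. A *junction point* is a boundary point of the active set relative to a side. Every junction point is a zero of a switching function that does not vanish identically on its side.

**Theorem 2.1** *Let Assumptions 2.1–2.3 hold, let $\bar u$ be stationary, and let $\psi$ be a switching function of a controlled side $\gamma$. Then either $\psi\equiv0$ on $\gamma$, or $\psi$ has finitely many zeros on $\gamma$. In the second case, for each zero $x_0$ there are $c,\mu>0$ and an integer $k\ge0$ such that*

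$$
|\psi(x)|=c\,r^\mu|\log r|^k\,(1+o(1))\qquad\text{as } r=|x-x_0|\to0,\quad x\in\gamma.\tag{2.5}
$$

*If $x_0$ is not a vertex, then $\mu$ is an integer and $k=0$. In particular, $\bar u$ has finitely many junction points.*

**Remark 2.1** The first alternative can occur: take $L=0$, $l=u^2/2$, $u_a=0$ and $u_b=1$.

## 3. Study of the optimality system near a boundary point

In this section and the next, Assumptions 2.1–2.3 hold, $\bar u$ is stationary, and $x_0\in\Gamma$ is fixed. We choose coordinates so that $x_0=0$ and $\Omega$ coincides near $0$ with the sector $0<\theta<\omega$. If $x_0$ is not a vertex, then $\omega=\pi$. The two boundary rays are $\theta=\theta_j$, where $\theta_0=0$ and $\theta_1=\omega$.

We first apply the Kirchhoff transformation. Put

$$
A(x,y)=\int_0^ya(x,z)\,dz,\qquad b=\nabla_xA,\qquad v=A(\cdot,\bar y).
$$

Near $x_0$, the state $\bar y$ is an analytic function of $(x,v)$, and $\nabla v=a\nabla\bar y+b$. This gives the first line below. The second follows by testing (2.2) with $\zeta/a(\cdot,\bar y)$, which cancels the terms containing $a_y$:

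$$
\begin{aligned}\Delta v&=f+\operatorname{div}[b(x,\bar y)],&\partial_nv&=\bar u+b\cdot\vec n,\\ \Delta\bar\varphi&=(f_y\bar\varphi-L_y-\nabla_xa\cdot\nabla\bar\varphi)/a,\qquad&\partial_n\bar\varphi&=l_y/a.\end{aligned}
$$

Hence $U=(v-v(x_0),\bar\varphi-\bar\varphi(x_0))$ is a weak solution near $x_0$ of a system

$$
\Delta U=F_0(x,U)+\sum_{i=1}^2F_i(x,U)\,\partial_iU,\qquad \partial_nU=g_j(x,U,\bar u)\ \text{ on ray }j,\tag{3.1}
$$

with analytic $F_i$ and $g_j$.

On each ray we now choose a function $\psi_j$ and a *reference law* $u_j$. Both are analytic functions of $(r,U)$, where $r=|x|$.

* Suppose the ray lies on a controlled side and a switching function of that side vanishes at $x_0$. By (2.1), only one can do so. Let $\psi_j$ be this function and $u_j$ the corresponding bound. Then $|\bar u-u_j|\le|\psi_j|$ by (2.4).
* Otherwise, $\bar u$ coincides on the ray near $x_0$ with $u_a$, $u_b$ or $S$. We take this law as $u_j$ and put $\psi_j=1$.

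In the first case, if $\psi_j$ has no zeros on the open ray near $x_0$, then $\bar u$ coincides there with the bound or with $S$. We are then free to replace $u_j$ by that law.

Put $r=e^{-t}$. On a half-strip $t\ge t_0$, $0\le\theta\le\omega$, system (3.1) becomes

$$
\begin{aligned}U_{tt}+U_{\theta\theta}&=e^{-t}\,(B_0+B_1U_t+B_2U_\theta),\\ (-1)^{j+1}U_\theta(t,\theta_j)&=e^{-t}\big[G_j(e^{-t},U(t,\theta_j))+w_j(t)\big].\end{aligned}\tag{3.2}
$$

Here $B_i=B_i(e^{-t},\theta,U)$, and $G_j$ is obtained by inserting $u_j$ into $g_j$. The remainder $w_j$ is continuous, it vanishes wherever $\bar u=u_j$, and

$$
|w_j(t)|\le C|\psi_j(t)|,\qquad \psi_j(t)=H_j(e^{-t},U(t,\theta_j)).\tag{3.3}
$$

The functions $B_i,G_j,H_j$ are holomorphic in $(r,U)$ on a fixed neighborhood of $0\in\mathbb C^3$ and real for real arguments. The $B_i$ are smooth in $\theta$. We increase $t_0$ whenever necessary.

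**Lemma 3.1** *The function $U$ is of class $C^1$ on the closed half-strip, and $|U|+|U_t|+|U_\theta|\le Ce^{-\delta t}$ with $\delta=1-2/p$.*

*Proof.* Morrey's inequality and the change of variables show that $U$ is $O(e^{-\delta n})$ in $W^{1,p}((n-1,n+2)\times(0,\omega))$. On this rectangle, the right-hand side of the equation in (3.2) is $O(e^{-n})$ in $L^p$. By (2.4), each boundary datum is $e^{-t}$ times a Lipschitz function of $(e^{-t},U)$, so it is $O(e^{-n})$ in $W^{1-1/p,p}$.

The local $W^{2,p}$ estimate for the Neumann problem on a flat boundary (see Grisvard, 1985, Chapter 2) now bounds $U$ by $Ce^{-\delta n}$ in $W^{2,p}((n,n+1)\times(0,\omega))$. This space embeds in $C^1$. ∎

We shall regard (3.2) as an evolution equation in $t$. Let $\mathcal X$ be the space of pairs $X=(U,V)$ of $\mathbb C^2$-valued functions with $U\in W^{1,1}(0,\omega)$ and $V\in L^1(0,\omega)$, normed by

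$$
\|X\|=\|U\|_{L^\infty}+\|U_\theta\|_{L^1}+\|V\|_{L^1}.
$$

For $\operatorname{Re}t\ge t_0$ and $\|X\|<\rho$, with $\rho$ small, define measures on $[0,\omega]$ by

$$
M(t,X)=e^{-t}\Big[(B_0+B_1V+B_2U_\theta)\,d\theta-\sum_jG_j(e^{-t},U(\theta_j))\,\delta_{\theta_j}\Big].
$$

For real $t$, put $W(t)=-e^{-t}\sum_jw_j(t)\delta_{\theta_j}$. Measures carry the total variation norm. Since $M$ is affine in $(V,U_\theta)$, it is holomorphic in $(t,X)$ and

$$
\|M(t,X)\|+\|D_XM(t,X)\|\le Ce^{-\operatorname{Re}t}.\tag{3.4}
$$

Let $\tau_k=k\pi/\omega$, let $e_k$ be the $L^2$-normalized function $\cos\tau_k\theta$, and put $U_k(t)=\langle U(t,\cdot),e_k\rangle$. For a measure-valued function $m(t)$, we write $\mathcal DU=m$ if

$$
U_k''-\tau_k^2U_k=\langle m,e_k\rangle\qquad\text{for all }k\ge0 .
$$

With $X(t)=(U(t,\cdot),U_t(t,\cdot))$, integration by parts in (3.2) gives

$$
\mathcal DU=M(t,X(t))+W(t),\qquad \|X(t)\|\le Ce^{-\delta t}.\tag{3.5}
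$$

A function of $t$ is called *flat* if it is $O(e^{-Nt})$ for every $N$. It has a *leading term* if it equals $c\,t^ke^{-\mu t}(1+o(1))$ with $c\ne0$, $\mu\ge0$ and an integer $k\ge0$.

**Proposition 3.1** *(a) Each $\psi_j$ is flat or has a leading term. The reference laws can be chosen so that $w_j=0$ for large $t$ whenever $\psi_j$ is not flat.*

*(b) Suppose that $x_0$ is not a vertex and is a zero of a switching function $\psi$. Then either $\psi$ is flat on both rays, or $\psi=c\,x_1^\mu+o(|x_1|^\mu)$ as $x_1\to0$, with $c\neq0$ and an integer $\mu\ge1$.*

*Proof.* Let $\mathcal E$ be the set of finite sums of terms $t^ke^{-\mu t}q(\theta)$, with $\mu>0$, integers $k\ge0$, and smooth real scalar or vector functions $q$. We say that $U$ has an expansion of order $\nu$ if

$$
\|X(t)-(Q,Q_t)(t)\|=O(e^{-\nu t})\qquad\text{for some }Q\in\mathcal E.\tag{3.6}
$$

This holds for $\nu=\delta$ with $Q=0$. We draw two conclusions from (3.6).

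First, by Taylor's formula for $H_j$, the function $\psi_j$ is the sum of a constant, an element of $\mathcal E$ and a remainder $O(e^{-\nu t})$. According to whether a nonzero term with exponent $\mu<\nu$ is present,

$$
\psi_j\text{ has a leading term,}\qquad\text{or}\qquad \psi_j=O(e^{-(\nu-1/4)t}).\tag{3.7}
$$

Second, (3.4) and Taylor's formula give $M(t,X(t))=m(t)+O(e^{-(\nu+1)t})$, where the density and the two point masses of $m$ belong to $\mathcal E$. If both $w_j$ are $O(e^{-(\nu-1/4)t})$, then $W=O(e^{-(\nu+3/4)t})$. In that case Lemma A.1 yields an expansion of order $\nu+1/2$.

(a) If $\psi_j$ has no zeros for large $t$, choose the reference law so that $w_j=0$. If it has arbitrarily large zeros, it cannot have a leading term, and (3.7) and (3.3) give $w_j=O(e^{-(\nu-1/4)t})$. By induction, $U$ has expansions of arbitrarily high order. Assertion (a) now follows from (3.7).

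(b) Use the bound as the reference law on both rays. Then the analytic part of the boundary condition is a single analytic function of $(x_1,U)$ across $x_1=0$, and so is the expression for $\psi$. We repeat the induction with $Q$ a polynomial in $x$.

At order $\nu$ we have $\psi=P(x_1)+O(|x_1|^\nu)$, with the same polynomial $P$ on both rays. If $P$ has a nonzero term of degree less than $\nu$, the second alternative holds. Otherwise both $w_j$ are $O(e^{-\nu t})$. The Taylor expansions of the analytic data along $Q$ are polynomials in $x$, so the last assertion of Lemma A.1 gives a polynomial expansion of order $\nu+1/2$. If the process never stops, $\psi$ is flat on both rays. ∎

## 4. Unique continuation for the switching function

It remains to show that a flat switching function vanishes near $x_0$. We write $t=\xi+\mathrm i\eta$ and $\bar\partial=\frac12(\partial_\xi+\mathrm i\partial_\eta)$, and set

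$$
D=\{\xi+\mathrm i\eta:\ \xi>\xi_0,\ |\eta|<3\xi^2\}.
$$

**Lemma 4.1** *Let $H$ be holomorphic near $0\in\mathbb C^3$ and let $j\in\{0,1\}$. For sufficiently large $\xi_0$, there is a bounded continuous function $\Psi:D\to\mathbb C$ such that $\Psi(\xi)=H(e^{-\xi},U(\xi,\theta_j))$ for real $\xi$. Its distributional derivative $\bar\partial\Psi$ is a bounded function, and*

$$
|\bar\partial\Psi(\xi+\mathrm i\eta)|\le C\xi^2e^{-\xi}\big(|w_0(\xi)|+|w_1(\xi)|\big)\qquad\text{a.e. in }D.\tag{4.1}
$$

*Proof. Step 1: finite-dimensional approximation.* Let

$$
\Pi_nm=\sum_{k=0}^n\Big(1-\frac k{n+1}\Big)\langle m,e_k\rangle e_k .
$$

After even $2\omega$-periodic extension, this is convolution with the Fejér kernel. Therefore $\|\Pi_nm\|_{L^1}\le\|m\|$. Moreover, $X_n=(\Pi_nU,\Pi_nU_t)$ satisfies $\|X_n(\xi)\|\le\|X(\xi)\|$, and $X_n(\xi)\to X(\xi)$ in $\mathcal X$ for each $\xi$.

Let $\mathcal X_n\subset\mathcal X$ consist of the pairs of cosine polynomials of degree at most $n$. On this space define

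$$
\mathcal A(U,V)=(V,-U_{\theta\theta}),\qquad N_n(t,Y)=(0,\Pi_nM(t,Y)).
$$

By (3.5), $X_n$ is of class $C^1$, and its residual is

$$
R_n:=X_n'-\mathcal AX_n-N_n(\xi,X_n)=\big(0,\Pi_n[M(\xi,X)-M(\xi,X_n)+W]\big).
$$

Hence (3.4) gives

$$
\|R_n(\xi)\|\le Ce^{-\xi}\big(|w_0(\xi)|+|w_1(\xi)|+\|X_n(\xi)-X(\xi)\|\big).\tag{4.2}
$$

The group $e^{\mathrm i\eta\mathcal A}$ solves a wave equation in $(\eta,\theta)$. By d'Alembert's formula, it maps $(U,V)$ to $(\tilde U,-\mathrm i\partial_\eta\tilde U)$, where

$$
\tilde U(\eta,\theta)=\tfrac12\big[U(\theta+\eta)+U(\theta-\eta)\big]+\tfrac{\mathrm i}2\int_{\theta-\eta}^{\theta+\eta}V .
$$

Thus $\|e^{\mathrm i\eta\mathcal A}\|\le C(1+|\eta|)$ on $\mathcal X_n$. This constant, and all those below, are independent of $n$.

*Step 2: continuation.* For fixed $\xi$, consider the ordinary differential equation in $\mathcal X_n$

$$
\partial_\eta Y_n=\mathrm i\big[\mathcal AY_n+N_n(\xi+\mathrm i\eta,Y_n)\big],\qquad Y_n(\xi,0)=X_n(\xi).\tag{4.3}
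$$

The term $W$ has been left out. For $|\eta|\le3\xi^2$, and as long as $\|Y_n\|<\rho$, Duhamel's formula gives

$$
\|Y_n\|\le C\xi^2e^{-\delta\xi}+C\xi^4e^{-\xi}.
$$

For large $\xi_0$, the solution therefore exists for all $\xi>\xi_0$ and $|\eta|\le3\xi^2$, and it is as small as we wish. It is of class $C^1$ in $(\xi,\eta)$.

*Step 3: the defect of holomorphy.* Put

$$
Z_n=2\bar\partial Y_n=\partial_\xi Y_n-\mathcal AY_n-N_n(t,Y_n).
$$

Differentiate with respect to $\eta$ and use the variational equation for $\partial_\xi Y_n$. The terms containing $\partial_tN_n$ cancel because $N_n$ is holomorphic in $t$. We obtain

$$
\partial_\eta Z_n=\mathrm i\big[\mathcal A+D_YN_n(t,Y_n)\big]Z_n,\qquad Z_n(\xi,0)=R_n(\xi).
$$

By Duhamel's formula and (3.4),

$$
\max_{|\eta|\le3\xi^2}\|Z_n\|\le C\xi^2\|R_n(\xi)\|+C\xi^4e^{-\xi}\max_{|\eta|\le3\xi^2}\|Z_n\|.
$$

For large $\xi_0$ the last term is absorbed, so $\|Z_n\|\le C\xi^2\|R_n(\xi)\|$ in $D$.

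*Step 4: passage to the limit.* Let $Y_n^1$ be the first component of $Y_n$, and put $\Psi_n(t)=H(e^{-t},Y_n^1(t)(\theta_j))$. These functions are uniformly bounded, and

$$
|\bar\partial\Psi_n|\le C\xi^2\|R_n(\xi)\|\le C.
$$

By the Cauchy–Pompeiu formula they are locally equicontinuous. A subsequence converges locally uniformly to a function $\Psi$, which has the required values on the real axis. Along this subsequence, $\bar\partial\Psi_n\to\bar\partial\Psi$ weakly$^*$ in $L^\infty(D)$. Estimate (4.1) follows from (4.2) and dominated convergence. ∎

The right-hand side of (4.1) involves only values on the real axis. We exploit this with a Carleman-type weight whose modulus on each vertical line is largest on that axis. The space $\mathbb C^q$ carries the maximum norm.

**Lemma 4.2** *Let $\Psi:D\to\mathbb C^q$ be bounded and continuous, and flat on the real axis. Suppose that $\bar\partial\Psi\in L^\infty(D)$ and*

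$$
|\bar\partial\Psi(\xi+\mathrm i\eta)|\le C\xi^2e^{-\xi}|\Psi(\xi)|\qquad\text{a.e. in }D.
$$

*Then $\Psi(\xi)=0$ for all sufficiently large real $\xi$.*

*Proof.* For $\xi_1>\max\{\xi_0,1\}$, let $D_1=\{\xi>\xi_1,\ |\eta|<2\xi^2\}$. Define

$$
\Phi(t)=t-\sqrt t,\qquad E_N(t)=\exp\big(N[\Phi(t)-\Phi(\xi_1)]\big).
$$

We have $\operatorname{Re}\sqrt t=\sqrt{(|t|+\xi)/2}$. This is at least $\sqrt\xi$ everywhere, and at least $\xi$ when $|\eta|=2\xi^2$. Consequently

$$
|E_N(\xi+\mathrm i\eta)|\le E_N(\xi)\ \text{ in }D_1,\qquad |E_N|\le1\ \text{ on }\partial D_1.\tag{4.4}
$$

By flatness, $K_N=\sup_{\xi\ge\xi_1}E_N(\xi)|\Psi(\xi)|$ is finite. By (4.4), $|E_N\bar\partial\Psi|\le CK_N\xi^2e^{-\xi}$ in $D_1$. Hence the Cauchy transform

$$
T_N(z)=\frac1\pi\iint_{D_1}\frac{E_N(t)\,\bar\partial\Psi(t)}{z-t}\,d\xi\,d\eta
$$

is continuous, and

$$
|T_N|\le CK_N\big(\|\xi^2e^{-\xi}\|_{L^\infty(D_1)}+\|\xi^2e^{-\xi}\|_{L^1(D_1)}\big).
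$$

We fix $\xi_1$, independently of $N$, so large that $|T_N|\le K_N/4$.

The function $h_N=E_N\Psi-T_N$ is holomorphic in $D_1$ and continuous on its closure. It grows at most like $e^{N|t|}$, and it is bounded on $\partial D_1$ and on $[\xi_1,\infty)$.

The upper and lower halves of $D_1$ each lie in a quadrant. Apply the maximum principle there to $h_N\exp(-\varepsilon(e^{\mp\mathrm i\pi/4}t)^{3/2})$ and let $\varepsilon\to0$. This shows that $h_N$ is bounded in $D_1$. A second application, to $t^{-\varepsilon}h_N$ on all of $D_1$, gives

$$
|h_N|\le\sup_{\partial D_1}|h_N|\le\|\Psi\|_\infty+K_N/4 .
$$

On the real axis this yields $K_N\le\|\Psi\|_\infty+K_N/2$. Therefore

$$
|\Psi(\xi)|\le2\|\Psi\|_\infty\,e^{-N[\Phi(\xi)-\Phi(\xi_1)]}\qquad(\xi>\xi_1).
$$

Since $\Phi$ is strictly increasing on $[1,\infty)$, the assertion follows as $N\to\infty$. ∎

*Proof of Theorem 2.1.* Let $x_0\in\gamma$ be a zero of $\psi$. Choose the reference laws as in Proposition 3.1(a), and let $\mathcal I$ be the set of rays on which $\psi_j$ is flat. For large $t$,

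$$
|w_0|+|w_1|\le C\sum_{j\in\mathcal I}|\psi_j|.
$$

If $\mathcal I$ is not empty, apply Lemma 4.1 with $H=H_j$ for each $j\in\mathcal I$. The resulting vector $(\Psi_j)_{j\in\mathcal I}$ satisfies the hypotheses of Lemma 4.2. Thus every flat $\psi_j$ vanishes near $x_0$.

By Proposition 3.1, it follows that either $\psi$ vanishes on a neighborhood of $x_0$ in $\gamma$, or (2.5) holds. When $x_0$ is not a vertex, part (b) ensures that the same alternative holds on both rays, with integer $\mu$ and $k=0$ in (2.5).

Consider the set of points of $\gamma$ near which $\psi$ vanishes identically. It is relatively open. It is also closed, since a limit of such points is a zero at which (2.5) is impossible. So it is either all of $\gamma$ or empty. If it is empty, every zero satisfies (2.5) and is isolated. Since $\gamma$ is compact, there are finitely many zeros. ∎

## 5. Consequences for discretization and second-order conditions

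**Corollary 5.1** *Let Assumptions 2.1–2.3 hold, and let $\bar u$ be stationary with $N$ junction points. Then $\bar u$ is real analytic outside a finite subset of $\Gamma$. If the sides are partitioned into edges of length at most $h$, the union $K_1$ of the edges containing both active and inactive points satisfies*

$$
\sigma(K_1)\le2Nh.\tag{5.1}
$$

*Proof.* By Theorem 2.1, at every $x_0\in\Gamma$ the reference laws can be chosen so that $\bar u=u_j$ on both rays near $x_0$. Then $w_0=w_1=0$, and Lemma 4.1 with $H=u_j$ gives a holomorphic extension of $\bar u$ in the variable $t$. Hence $\bar u$ is analytic on a punctured neighborhood of every point, and compactness gives the first assertion.

Each closed edge in $K_1$ contains a junction point, and each point belongs to at most two edges. This proves (5.1). ∎

**Remark 5.1** The bound $\sigma(K_1)\le Ch$ is Assumption 4.1 in the arXiv version of Krumbiegel and Pfefferer (2015). They use it to obtain the order $h^2|\log h|^{3/2}$ for postprocessed Neumann controls of semilinear equations. It can be deleted from their hypotheses whenever the nonlinearity and the target are analytic near $\Gamma$. Their other hypotheses, including the second-order condition and the mesh grading, are unaffected.

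Put $\bar d=l_u(\cdot,\bar y,\bar u)+\bar\varphi$. The critical cone of Casas and Dhamo (2011, (6.1)) consists of the directions that are nonnegative where $\bar u=u_a$, nonpositive where $\bar u=u_b$, and zero where $\bar d\ne0$.

**Corollary 5.2** *In the situation of Corollary 5.1, suppose that no switching function vanishes identically on a controlled side. Then there are $C,\kappa>0$ such that, on every controlled side $\gamma$,*

$$
\sigma\{x\in\gamma:\ x\text{ is active and }|\bar d(x)|\le\varepsilon\}\le C\varepsilon^\kappa\qquad\forall\varepsilon>0.
$$

*In particular, the critical cone is the linear space of directions that vanish a.e. on the active set.*

*Proof.* Where $\bar u=u_b$, we have

$$
|\bar d|=|l_u(\cdot,\bar y,u_b)-l_u(\cdot,\bar y,\bar s)|\ge\alpha_l|\bar s-u_b|,
$$

and the same argument applies to $u_a$. By Theorem 2.1, the modulus of each switching function is bounded below by a positive multiple of a power of the distance to a finite set. This gives the estimate. Hence $\bar d\ne0$ a.e. on the active part of the controlled sides, whereas $\bar d=0$ at inactive points. On the remaining sides, the two sign conditions force a critical direction to vanish. ∎

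## 6. Sharpness of the assumptions

Let $\Omega=(0,\pi)^2$ and $\gamma=[0,\pi]\times\{0\}$. For $u\in L^2(\gamma)$, let $\mathcal Gu\in L^2(\Omega)$ be the solution of $-\Delta y+y=0$ with $\partial_ny=u$ on $\gamma$ and $\partial_ny=0$ elsewhere. For $\lambda\ge0$, consider

$$
(\mathcal P_\lambda)\qquad\min\ \tfrac12\|\mathcal Gu-y_d\|_{L^2(\Omega)}^2+\tfrac\lambda2\|u\|^2_{L^2(\gamma)},\qquad |u|\le1 .
$$

This is an instance of $(\mathcal P)$ with $u_a=u_b=0$ on three sides. Its solution is unique because $\mathcal G$ is injective. Theorem 2.1 applies if $\lambda>0$ and $y_d$ is analytic on $\bar\Omega$.

**Remark 6.1** Analyticity cannot be weakened to $C^\infty$ regularity. Let $\lambda>0$ and $u=-1+\chi$, where $\chi\in C_c^\infty(0,\pi)$ and $0\le\chi<2$. Put

$$
\varphi(x)=-\lambda u(x_1),\qquad y_d=\mathcal Gu+\Delta\varphi-\varphi\in C^\infty(\bar\Omega).
$$

Then $\varphi$ is the adjoint state of $u$, and $u$ is optimal. Its active set on $\gamma$ is the zero set of $\chi$, which can have uncountably many boundary points.

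For $\lambda=0$ we obtain a boundary control counterpart of the chattering discovered by Fuller (1963); see also Zelikin and Borisov (1994).

**Theorem 6.1** *There is $\varepsilon_0>0$ such that, for every $0<\varepsilon<\varepsilon_0$, the function $\varepsilon x_1$ has a neighborhood in $C^3(\bar\Omega)$ whose elements $y_d$ have the following properties.*

*(a) The optimal adjoint state of $(\mathcal P_0)$ vanishes on a subinterval of $\gamma$ and takes both signs on $\gamma$ in every neighborhood of one of its end points. Consequently, the optimal control takes the values $1$ and $-1$ alternately on infinitely many intervals.*

*(b) If $y_d$ is also analytic on $\bar\Omega$, the number of junction points of the solution of $(\mathcal P_\lambda)$ is finite for every $\lambda>0$ and tends to infinity as $\lambda\to0$.*

The key is inequality (6.4) below, which turns a nonlocal relation of order three into a local inequality of order four. We then use an energy method as in Bernis (1984), and a junction argument in the spirit of McDanell and Powers (1971).

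*Proof.* Identify $\gamma$ with $[0,\pi]$, and extend functions on it evenly and $2\pi$-periodically. Let $\bar u$ solve $(\mathcal P_0)$. The trace of the adjoint state is

$$
\phi=q-\phi_d,\qquad q=\mathcal G^*\mathcal G\bar u,\qquad\phi_d=\mathcal G^*y_d,
$$

and optimality means that $\bar u\phi=-|\phi|$.

With $\kappa_k=\sqrt{1+k^2}$, separation of variables gives

$$
\mathcal G(\cos k\,\cdot)=\frac{\cosh\kappa_k(\pi-x_2)}{\kappa_k\sinh\kappa_k\pi}\cos kx_1 .
$$

Thus $\mathcal G^*\mathcal G$ multiplies the $k$-th cosine coefficient by

$$
m_k=\frac{\coth\kappa_k\pi}{2\kappa_k^3}+\frac{\pi}{2\kappa_k^2\sinh^2\kappa_k\pi}=\frac1{2\kappa_k^3}+O(e^{-k}).\tag{6.1}
$$

In particular, $q\in H^3\subset C^2$. The function $\phi_d$ is the trace of the solution of $-\Delta z+z=y_d$, $\partial_nz=0$. By the local Schauder estimate, $y_d\mapsto\phi_d$ is continuous from $C^3(\bar\Omega)$ to $C^4(\bar I)$ for every interval $I\Subset(0,\pi)$.

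Let $\Lambda$ and $\mathcal K$ be the operators with multipliers $\kappa_k$ and $2k^4m_k-\kappa_k$. The latter sequence is square summable, so $\mathcal K$ is compact from $L^2(0,\pi)$ to $C[0,\pi]$. In the sense of distributions on $(0,\pi)$,

$$
2\phi''''=\Lambda\bar u+g,\qquad g=\mathcal K\bar u-2\phi_d''''.\tag{6.2}
$$

*Step 1: choice of the targets.* Put

$$
I_r=(\pi/2-r,\pi/2+r),\qquad\Theta(r)=\int_{I_r}\big(|\phi''|^2+|\phi|\big).
$$

Let $\Theta_*\in(0,1)$ be the absolute constant determined in Step 3. We arrange that, for an open interval $I$ with $\bar I_1\subset I\Subset(0,\pi)$,

$$
\max_{\bar I}|g|<\tfrac12,\qquad\Theta(1)<\Theta_*,\qquad\phi\not\equiv0\ \text{ on }I.\tag{6.3}
$$

The optimal state is the projection of $y_d$ onto a closed convex subset of $L^2(\Omega)$. Since $\mathcal G$ is injective and the controls are bounded, $y_d\mapsto\bar u$ is continuous from $L^2(\Omega)$ to weak $L^2(\gamma)$. By compactness, $\mathcal K\bar u\in C[0,\pi]$ and $q\in C^2[0,\pi]$ depend continuously on $y_d$. Both vanish for $y_d=0$.

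For $y_d=\varepsilon x_1$ we have

$$
\phi_d(x)=\varepsilon\Big(x-\frac{\sinh(x-\pi/2)}{\cosh(\pi/2)}\Big).
$$

Hence, for small $\varepsilon$, the first two conditions of (6.3) hold for every $I$.

The cosine coefficients of this $\phi_d$ are $-4\varepsilon/(\pi k^2\kappa_k^2)$ for odd $k$ and zero for even $k>0$. If $\phi\equiv0$, then by (6.1) those of $\bar u$ are asymptotic to $-8\varepsilon/(\pi k)$ for odd $k$ and zero for even $k>0$. The Fejér means of $\bar u$ at $0$ would then tend to $-\infty$, contradicting $|\bar u|\le1$.

Thus (6.3) holds for a suitable $I$. By continuity, it persists in a $C^3$-neighborhood of $\varepsilon x_1$.

*Step 2: a local inequality.* We claim that

$$
\int_I\phi''\zeta''\ge\frac14\int_I|\zeta|\qquad\text{for all }\zeta\in H_0^2(I)\text{ with }\bar u\zeta=|\zeta|.\tag{6.4}
$$

Extend $\zeta$ by zero to $(0,\pi)$, and let $P_t$ be the Neumann heat semigroup on this interval. Comparing multipliers gives

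$$
\Lambda\zeta=\frac1{2\sqrt\pi}\int_0^\infty(\zeta-e^{-t}P_t\zeta)\,\frac{dt}{t^{3/2}},\qquad\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-t})\,\frac{dt}{t^{3/2}}=1 .
$$

Since $P_t$ is an $L^1$-contraction, $|\bar u|\le1$ and $\bar u\zeta=|\zeta|$, we get $\int\bar u\,\Lambda\zeta\ge\int|\zeta|$. Now (6.4) follows from (6.2) and (6.3).

*Step 3: $\phi$ vanishes on an interval.* Take $\zeta=-\chi\phi$ in (6.4), with $0\le\chi\in C_c^\infty(I)$. Integration by parts gives

$$
\int\chi\Big(|\phi''|^2+\tfrac14|\phi|\Big)\le\int\chi''\big(|\phi'|^2-\phi\phi''\big).
$$

Let $1/2\le r<R\le1$, and let $\chi$ be a cutoff between $I_r$ and $I_R$. On $I_R$ we have

$$
\|\phi'\|_{L^2}^2\le C\|\phi\|_{H^2}\|\phi\|_{L^2},\qquad \|\phi\|_{L^2}\le C\|\phi\|_{H^2}^{1/5}\|\phi\|_{L^1}^{4/5},\qquad\|\phi\|_{H^2}\le C\,\Theta(R)^{1/2},
$$

where the last bound uses $\Theta(R)\le1$. Therefore

$$
\Theta(r)\le C(R-r)^{-2}\,\Theta(R)^{7/5}
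$$

with an absolute constant $C$. For $r_n=1/2+2^{-n-1}$, this gives $\Theta(r_{n+1})\le C4^n\Theta(r_n)^{7/5}$. If $\Theta_*$ is small enough, induction yields $\Theta(r_n)\le32^{-n}\Theta_*$. Hence $\phi=0$ on $I_{1/2}$.

*Step 4: the junction.* Consider the maximal interval in $\bar I$ that contains $I_{1/2}$ and on which $\phi=0$. By (6.3), one of its end points $x_*$ lies in $I$. We treat a left end point, the other case being symmetric. Note that $\phi=\phi'=\phi''=0$ at $x_*$.

Suppose that $\phi\le0$ on some interval $I_*=(x_*-d,x_*)\subset I$. If $\phi$ had a zero $x'\in I_*$, then $\phi'(x')=0$, and $\zeta=-\phi\mathbf 1_{(x',x_*)}$ would be admissible in (6.4). This would force $\phi=0$ on $[x',x_*]$, contradicting maximality. Thus $\phi<0$ and $\bar u=1$ on $I_*$.

By (6.4), $\phi''''\ge1/4$ on $I_*$ in the sense of distributions, so $\phi'''$ is increasing there. If $\phi'''\le0$ on all of $I_*$, Taylor's formula at $x_*$ gives $\phi\ge0$, which is false. Hence $\phi'''\ge\beta>0$ on a left neighborhood of $x_*$, while $\phi'''=0$ on a right neighborhood.

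Since $\phi_d'''$ is of class $C^1$ near $x_*$, the periodic Hilbert transform of $q'''=\phi'''+\phi_d'''$ satisfies

$$
\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^{\pi}q'''(z)\cot\frac{x-z}2\,dz\ \ge\ \frac\beta\pi\log\frac1{x-x_*}-C
$$

for a.e. $x>x_*$ close to $x_*$. On the other hand, if $\bar u_k$ are the cosine coefficients of $\bar u$, this transform equals $-\sum_kk^3m_k\bar u_k\cos kx$. The sequence $k^3m_k-1/2$ is square summable, so the transform differs from $-\bar u/2$ by a continuous function. It is therefore bounded, a contradiction.

The case $\phi\ge0$ is excluded in the same way. This proves (a).

*Step 5: proof of (b).* Finiteness follows from Theorem 2.1. As $\lambda\to0$, every weak limit point of the solutions $\bar u_\lambda$ solves $(\mathcal P_0)$. Hence $\bar u_\lambda\rightharpoonup\bar u$, and the adjoint traces $\phi_\lambda$ converge uniformly to $\phi$.

Given $N$, choose $N+1$ points at which $\phi$ has alternating signs. For small $\lambda$, the continuous function $\bar u_\lambda=\operatorname{Proj}_{[-1,1]}(-\phi_\lambda/\lambda)$ takes the values $\pm1$ alternately at these points. It therefore has at least $N$ junction points. ∎

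**Remark 6.2** The proof of Theorem 2.1 gives no explicit bound on the number of junction points. By Theorem 6.1(b), no such bound can be independent of $\alpha_l$.

## A. Expansions for the linear Neumann problem in a half-strip

We use the notation of Section 3. The following result is of the classical type in Kondrat'ev (1967). We prove it in the form needed above.

**Lemma A.1** *Let $U$ be real and of class $C^1$ on $[t_0,\infty)\times[0,\omega]$, with $U\to0$ uniformly as $t\to\infty$. Suppose that $\mathcal DU=m+R$, where $\|R(t)\|\le Ce^{-\beta t}$ and $m$ consists of a density and point masses at $\theta_0,\theta_1$, all belonging to $\mathcal E$. Then, for every $0<\nu<\beta$, there is $Q\in\mathcal E$ with*

$$
\|(U-Q,U_t-Q_t)(t)\|=O(e^{-\nu t}).
$$

*If $\omega=\pi$ and $m$ arises from a half-plane Neumann problem whose source and boundary datum are polynomials in $x$, then $Q$ can be taken to be a polynomial in $x$.*

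*Proof.* We first solve $\mathcal DQ_1=m$ in $\mathcal E$. The point masses are removed by subtracting terms quadratic in $\theta$. It remains to treat a density $e^{-\mu t}P(t,\theta)$, with $P$ polynomial in $t$. Writing $Q_1=e^{-\mu t}q$, we must solve $(T+\mathcal N)q=P$, where

$$
T=\partial_\theta^2+\mu^2\ \text{ with homogeneous Neumann conditions},\qquad\mathcal N=\partial_t^2-2\mu\partial_t .
$$

These operators commute. On polynomials in $t$, the operator $\mathcal N$ lowers the degree and is surjective. On $(\ker T)^\perp$, a solution is the finite sum $\sum_i(-\mathcal N)^iT^{-i-1}P$. On $\ker T$ we use the surjectivity of $\mathcal N$.

After subtracting $Q_1$, we may assume that $m=0$. Decreasing $\beta$ slightly, we may also assume that it differs from every $\tau_k$. The coefficients $R_k=\langle R,e_k\rangle$ are $O(e^{-\beta t})$, uniformly in $k$.

For $\tau_k>\beta$, the decay of $U_k$ gives

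$$
U_k(t)=c_ke^{-\tau_k(t-t_0)}-\frac1{2\tau_k}\int_{t_0}^\infty e^{-\tau_k|t-z|}R_k(z)\,dz,
$$

with bounded $c_k$. Thus $\tau_k|U_k|+|U_k'|\le C\tau_k^{-1}e^{-\beta t}$ for $t\ge t_0+1$. Since $\sum_{k\ge1}\tau_k^{-2}<\infty$, these modes together are $O(e^{-\beta t})$ in $H^1\times L^2\subset\mathcal X$.

For the finitely many $\tau_k<\beta$,

$$
U_k(t)=c_ke^{-\tau_kt}+\int_t^\infty\frac{\sinh\tau_k(z-t)}{\tau_k}\,R_k(z)\,dz,
$$

where for $k=0$ the kernel is $z-t$ and $c_0=0$. The integral and its derivative are $O(e^{-\beta t})$. Hence we can take

$$
Q=Q_1+\sum_{0<\tau_k<\beta}c_ke^{-\tau_kt}e_k .
$$

In the polynomial case, choose $Q_1$ as the power series in $x_2$ that has zero Dirichlet trace and the prescribed source and Neumann datum. This series terminates. The remaining terms of $Q$ are multiples of $e^{-kt}\cos k\theta=\operatorname{Re}(x_1+\mathrm ix_2)^k$. ∎
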